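# The cost of the affine step in split variational inequality and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine algorithm for the split variational inequality and equilibrium problem inverts a strongly monotone mapping $\psi$ in every iteration. We determine the order of the best worst-case residual attainable with $m$ evaluations of $\psi$ or $\psi^{-1}$, when $\psi$ is Lipschitz and the inverse strongly $\psi$-monotone operator may be evaluated any prescribed number of times. If all evaluations take place in the constraint set, the order is $m^{-1/2}$ for the split problem and $m^{-1}$ for its variational inequality, and the affine algorithm attains both. If the two mappings satisfy the hypotheses on the whole space and may be evaluated anywhere, the orders are $m^{-1}$ and $m^{-2}$. The lower bounds are proved in infinite-dimensional Hilbert space. They cover randomized methods and allow $\psi-I$ to have an arbitrarily small positive Lipschitz constant.

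**Keywords:** affine algorithm; split problem; generalized variational inequality; oracle complexity; lower bound

## 1 Introduction

Let $C$ be a closed convex subset of a Hilbert space $H$, and let $\psi$ map $C$ onto itself. This paper concerns the split problem of finding $x^*$ with

$$x^*\in \mathrm{GVI}(B,\psi,C)\quad\text{and}\quad \psi(x^*)\in \mathrm{EP}(F,A).\tag{1.1}$$

Here $\mathrm{GVI}(B,\psi,C)$ consists of the points $x\in C$ satisfying

$$\langle Bx,v-\psi(x)\rangle\ge0,\quad\forall v\in C,\tag{1.2}$$

and $\mathrm{EP}(F,A)$ consists of the points $w\in C$ satisfying

$$F(w,v)+\langle Aw,v-w\rangle\ge0,\quad\forall v\in C.\tag{1.3}$$

Yao, Chen and Liou [1] gave a strongly convergent algorithm for (1.1) when $\psi$ is strongly monotone and $B$ is inverse strongly $\psi$-monotone. Each iteration ends with the *affine step* $\psi(x_{k+1})=\beta_k\psi(x_k)+(1-\beta_k)z_k$, which is a nonlinear equation for $x_{k+1}$. We call an evaluation of $\psi$ or $\psi^{-1}$ a *link call*, and ask how many link calls are necessary. There are two reasons for asking.

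**Reason 1** Later methods for monotone pairs [2, 3] and for compositions of monotone operators [4] also access the inner mapping in every iteration. For sums of functions and saddle-point problems, sliding methods save calls to one component by working harder on another [5, 6]. One would hope to save link calls in the same way, particularly because $B=M\circ\psi$ with $M$ monotone, so that every value of $B$ depends on a value of $\psi$. The known lower bounds for inverse strongly monotone problems [7, 8] do not rule this out, since they have $\psi=I$ and count evaluations of $B$.

**Reason 2** In [1] the mappings are defined only on $C$, whereas in [3] they are defined on $H$. When all evaluations are counted, this does not affect the optimal deterministic rate for (1.2), which is that of Halpern's iteration [8, 9]. For link calls it turns out to change the exponent by a factor of two.

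Let $\psi$ be $\gamma$-strongly monotone and $\ell$-Lipschitz, with $0<\gamma<1<\ell$ fixed. Suppose that $C$, $F$ and $A$ are known, and that the number of evaluations of $B$ is arbitrary but fixed in advance. We prove that the best dimension-free bound on the residual after $m$ link calls has the following order.

| Problem | Calls only in $C$ | Calls anywhere in $H$ |
|---|---|---|
| Variational inequality (1.2) | $m^{-1}$ | $m^{-2}$ |
| Split problem (1.1) | $m^{-1/2}$ | $m^{-1}$ |

In the last column the hypotheses on $B$ and $\psi$ are required on all of $H$.

The main construction is the lower bound for calls in $C$. It shows that the algorithm of [1], suitably tuned, cannot be improved in order by any budget of further evaluations of $B$ in $C$. Yet the same instances are solved quadratically faster by a method that leaves $C$. To our knowledge, the four lower bounds and this separation are new.

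## 2 Preliminaries

Throughout, $H$ is a real separable Hilbert space, $P_C$ is the metric projection onto $C$, and $N_C$ is the normal cone. When two points $x,x'$ are under discussion, we write $\Delta x=x'-x$ and $\Delta f=f(x')-f(x)$. We put $a_+=\max\{a,0\}$.

### 2.1 Monotonicity and nonexpansivity

The mapping $\psi$ is $\gamma$-strongly monotone if $\langle\Delta\psi,\Delta x\rangle\ge\gamma\|\Delta x\|^2$. The mapping $B$ is $\alpha$-inverse strongly $\psi$-monotone if $\langle\Delta B,\Delta\psi\rangle\ge\alpha\|\Delta B\|^2$; for $\psi=I$ it is called $\alpha$-inverse strongly monotone. We use these standard facts [10].

- If $T$ is nonexpansive, then $I-T$ is $\frac12$-inverse strongly monotone.
- If $M$ is $1$-inverse strongly monotone, then $I-M$ is nonexpansive, and $V=P_C(I-M)$ satisfies $\|\Delta V\|^2\le\|\Delta x\|^2-\frac12\|\Delta(I-V)\|^2$.
- The sum of $N_C$ and a continuous monotone mapping on $H$ is maximal monotone. A maximal monotone, strongly monotone operator takes each value at exactly one point.

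### 2.2 The split problem

Fix $0<\gamma<1<\ell$ and put $\kappa=\ell/\gamma$.

**Problem 2.1** Solve (1.1), given that

(A1) $B:C\to H$ is $1$-inverse strongly $\psi$-monotone;

(A2) $\psi:C\to C$ is onto, weakly continuous, $\gamma$-strongly monotone and $\ell$-Lipschitz;

(A3) $F:C\times C\to\mathbb R$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second;

(A4) $A:C\to H$ is $1$-inverse strongly monotone;

(A5) the starting point $x_0\in C$ satisfies $\|\psi(x_0)-\psi(x^*)\|\le1$ for some solution $x^*$.

These are the hypotheses of [1] together with a Lipschitz bound. The constants $1$ are obtained by scaling $B$, the pair $(F,A)$ and the space.

An instance is *pure* if $F=0$ and $A=0$, so that only (1.2) remains. It is *global* if $B$ and $\psi$ are defined on $H$ and the inequalities in (A1) and (A2) hold there. In that case $\psi$ is a bijection of $H$ with $\psi(C)=C$.

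Under (A3), each $x\in H$ has a unique $R_Fx\in C$ such that $F(R_Fx,v)+\langle v-R_Fx,R_Fx-x\rangle\ge0$ for all $v\in C$, and $R_F$ is firmly nonexpansive [11]. Put

$$M=B\circ\psi^{-1},\quad V=P_C(I-M),\quad W=R_F(I-A),\quad w_0=\psi(x_0),\quad w^*=\psi(x^*).$$

Then $M$ is $1$-inverse strongly monotone, and $V,W$ are nonexpansive. The *residual* of $x\in C$ is

$$\rho(x)=\|w-Vw\|+\|w-Ww\|,\qquad w=\psi(x).$$

It vanishes exactly at the solutions of (1.1), and it is $4$-Lipschitz as a function of $w$. For pure instances the second term is zero.

### 2.3 Methods and chains

An *$(m,n)$-method* knows $C,F,A,x_0,\gamma,\ell$. It makes at most $m$ link calls and at most $n$ evaluations of $B$, in any order, and returns a point $\hat x\in C$. Each decision is a measurable function of a random seed and the previous answers. Computation with the known data is free. The method is *feasible* if all its calls are at points of $C$. The rules and restrictions are understood to apply to every sequence of answers, and we may assume that exactly $m$ link calls are made.

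Both lower bounds use a shift operator of the kind found in [8], with thresholds in the spirit of [12]. For $r,\delta>0$ and distinct indices $i_1,i_2,\dots$, define on $\ell_2$, with its standard basis $(e_i)$,

$$T_kz=re_{i_1}+\sum_{j<k}(z_{i_j}-\delta)_+e_{i_{j+1}}.$$

It follows at once that

$$\|\Delta T_k\|^2+|\Delta z_{i_k}|^2\le\|\Delta z\|^2,\tag{2.1}$$

$$T_lz=T_kz\quad\text{if } l\ge k\text{ and }z_{i_j}\le\delta\text{ for }k\le j<l.\tag{2.2}$$

### 2.4 Useful lemmas

The first lemma is a standard property of adaptive linear measurements.

**Lemma 2.2** *Let $b$ be uniform on the unit sphere of $\mathbb R^d$, and let $n\le d$. Suppose that each of $s_1,\dots,s_n\in\mathbb R^d$ is a measurable function of the preceding numbers $\langle s_j,b\rangle$ and of a random element independent of $b$. Then, with probability at least $1-4n/d$,*

$$|\langle s_j,b\rangle|\le\tfrac12\|s_j\|\quad\text{for all }j.$$

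*Proof* Condition on the independent element. By Gram–Schmidt, adding a new direction when necessary, construct orthonormal $f_1,\dots,f_n$ with $s_j\in\operatorname{span}(f_1,\dots,f_j)$. Each $f_j$ is a function of the numbers $a_i=\langle f_i,b\rangle$, $i<j$.

By induction, given $a_1,\dots,a_{j-1}$, the component of $b$ orthogonal to $f_1,\dots,f_{j-1}$ is uniform on a sphere in their orthogonal complement. The conditional mean of $a_j^2$ is therefore $(1-\sum_{i<j}a_i^2)/(d-j+1)$, whence $\mathbb Ea_j^2=1/d$. Markov's inequality gives $\sum_ja_j^2\le\frac14$ with the stated probability. □

The other three lemmas concern global instances. The letter $K$ denotes constants depending only on $\kappa$. We begin with the classical device of continuation in the resolvent parameter, which works here although $B$ need not be monotone.

**Lemma 2.3** *Let $B_\mu=B+\mu I$ and $q=1-1/(8\kappa)$. Suppose that $\mu\ge2\ell q^j$ for an integer $j\ge0$. Given $x,y\in H$, one can find $x'$ with*

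$$\|B_\mu x'-y\|\le\tfrac12\|B_\mu x-y\|$$

*using at most $3^j$ evaluations of $B$ and no link calls.*

*Proof* For $j=0$ take $x'=x-(B_\mu x-y)/\mu$. Then $B_\mu x'-y=Bx'-Bx$, and $B$ is $\ell$-Lipschitz.

For $j\ge1$ put $\mu'=\mu/q$, $y'=y+(\mu'-\mu)x$ and $\epsilon=\|B_\mu x-y\|=\|B_{\mu'}x-y'\|$. Three applications of the case $j-1$ give $x'$ with $\|B_{\mu'}x'-y'\|\le\epsilon/8$. Since $\langle\Delta B_{\mu'},\Delta\psi\rangle\ge\mu'\gamma\|\Delta x\|^2$, we have

$$\mu'\|\Delta x\|\le\kappa\|\Delta B_{\mu'}\|\le9\kappa\epsilon/8.$$

Hence $\|B_\mu x'-y\|\le\epsilon/8+(\mu'-\mu)\|\Delta x\|\le17\epsilon/64$. □

For $t>0$ put $\Theta_t=\psi+B/t$ and $d_t(x,x')=\|\Delta\Theta_t\|$. Since $\langle\Delta\psi,\Delta B\rangle\ge0$, expanding the square gives

$$\|\Delta\psi\|\le d_{2t}\le d_t\le2d_{2t}.\tag{2.3}$$

The next lemma inverts $\Theta_t$ approximately with a number of link calls independent of $t$.

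**Lemma 2.4** *Let $0<t\le1$. Given $x,\zeta\in H$, one can find $x'$ with $\|\Theta_tx'-\zeta\|\le\frac15\|\Theta_tx-\zeta\|$ using at most $K$ evaluations of $\psi$ and $Kt^{-K}$ evaluations of $B$.*

*Proof* Compute $e=\Theta_tx-\zeta$, and put $Y=B_{\gamma t}/t=\gamma I+B/t$ and $\eta=1/(16\kappa^2)$. Repeated use of Lemma 2.3, with $j=\lceil8\kappa\ln(2\kappa/t)\rceil$, gives $x'$ such that

$$\Delta Y=-\eta e+f,\qquad\|f\|\le\eta\|e\|/(32\kappa).$$

Let $P=(\gamma^2\|\Delta x\|^2+\|\Delta B\|^2/t^2)^{1/2}$. Then $\|\Delta Y\|\le\sqrt2P$, $\|\Delta\Theta_t\|\le2\kappa P$, and

$$\langle\Delta\Theta_t,\Delta Y\rangle\ge P^2-\gamma\|\Delta x\|\|\Delta B\|/t\ge P^2/2.$$

The first estimate gives $\eta\|e\|\le2P$, so $\|f\|\le P/(16\kappa)$. Thus $\eta\langle\Delta\Theta_t,e\rangle\le-3P^2/8$, and

$$\|\Theta_tx'-\zeta\|^2\le\|e\|^2-\frac{3P^2}{4\eta}+4\kappa^2P^2=\|e\|^2-\frac{P^2}{2\eta}\le\Big(1-\frac\eta8\Big)\|e\|^2.$$

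Repeat this step $O(\kappa^2)$ times. Each repetition evaluates $\psi$ once. □

Let $G=N_C+I-WP_C$. This maximal monotone operator is known to the method, and $0\in Mw^*+Gw^*$. For $c\in H$, let $x(t,c)$ be the unique point whose image $\bar w$ under $\psi$ satisfies

$$t^2(c-\bar w)\in M\bar w+G\bar w.\tag{2.4}$$

We approximate it by Douglas–Rachford splitting. For exact resolvents, the rate below is of the type obtained in [13]. The use of relative errors follows the idea of [14].

**Lemma 2.5** *For $0<t\le1$ and $c,x\in H$, one can compute a point $D(t,c,x)$ with*

$$d_t\big(D(t,c,x),x(t,c)\big)\le\tfrac1{24}\,d_t\big(x,x(t,c)\big)$$

*using at most $K/t$ evaluations of $\psi$ and $Kt^{-K}$ evaluations of $B$.*

*Proof* Start with $x^0=x$ and $\zeta^0=\Theta_tx$. At step $k$, use the resolvent of $G$ to find $v^k$ with

$$t(\psi(x^k)-v^k)-Bx^k\in Gv^k+t^2(v^k-c).$$

Put $g=\psi(x^k)-v^k$ and $\zeta^{k+1}=\zeta^k-g$. Obtain $x^{k+1}$ from Lemma 2.4 applied to $x^k$ and $\zeta^{k+1}$. The errors $e^k=\Theta_tx^k-\zeta^k$ satisfy $\|e^{k+1}\|\le\frac15\|e^k+g\|$, and so

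$$6\|e^{k+1}\|^2\le\|e^k\|^2+\tfrac12\|g\|^2.\tag{2.5}$$

Write $\bar x=x(t,c)$, $\bar\zeta=\Theta_t\bar x$, $p=v^k-\psi(\bar x)$, $b=(Bx^k-B\bar x)/t$ and $f=p+b$. Monotonicity of $G$ and (A1) give

$$\langle g-b,p\rangle\ge t\|p\|^2,\qquad\langle b,g+p\rangle\ge t\|b\|^2.$$

Their sum yields $2\langle g,f\rangle\ge t\|f\|^2$. Also $\zeta^k-\bar\zeta=f+g-e^k$ and $\zeta^{k+1}-\bar\zeta=f-e^k$. Therefore

$$\begin{aligned}\|\zeta^k-\bar\zeta\|^2-\|\zeta^{k+1}-\bar\zeta\|^2&\ge\tfrac12\|g\|^2+t\|f\|^2-2\|e^k\|^2\\&\ge\tfrac12\|g\|^2+\tfrac t2\|\zeta^{k+1}-\bar\zeta\|^2-3\|e^k\|^2.\end{aligned}$$

By (2.5), the quantity $\Lambda_k=\|\zeta^k-\bar\zeta\|^2+4\|e^k\|^2$ satisfies $\Lambda_k\ge(1+t/2)\Lambda_{k+1}$. Moreover $\Lambda_0=d_t(x,\bar x)^2$ and $d_t(x^k,\bar x)^2\le2\Lambda_k$. Take $D(t,c,x)=x^k$ with $k=\lceil18/t\rceil$. □

## 3 Algorithms and complexity analysis

We state two algorithms, each followed by the theorem that it is optimal in its class. The first is the algorithm of [1] with a constant viscosity term and particular parameters.

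**Algorithm 3.1** For $k\ge0$ put $\alpha_k=4/(k+4)$.

Step 0. (Initialization) Evaluate $\psi(x_0)$.

Step 1. (Projection step) $u_k=P_C\big[\alpha_k(\psi(x_0)-Bx_0)+(1-\alpha_k)(\psi(x_k)-Bx_k)\big]$.

Step 2. (Proximal step) $z_k=Wu_k$.

Step 3. (Affine step) Solve $\psi(x_{k+1})=\frac12\psi(x_k)+\frac12z_k$.

**Theorem 3.2**

(i) *Algorithm 3.1 is feasible and produces $x_k$ with $k+1$ link calls and $k$ evaluations of $B$. It satisfies $\rho(x_k)\le24/\sqrt{k+4}$ for every instance of Problem 2.1, and $\rho(x_k)\le16/(k+4)$ for pure instances.*

(ii) *Let $0<4\theta\le\min\{\frac12,1-\gamma,\ell-1\}$. There is a closed convex cone $C$ in a separable Hilbert space with the following property. For all $m,n\ge1$ and every feasible $(m,n)$-method, there are global instances on $C$, the second of them pure, for which respectively*

$$\mathbb E\rho(\hat x)\ge\frac{\theta^2}{32\sqrt{m+2}}\qquad\text{and}\qquad\mathbb E\rho(\hat x)\ge\frac{\theta^4}{64(m+2)}.$$

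*In both instances $\psi-I$ is $4\theta$-Lipschitz.*

The second algorithm applies to global instances. Its Step 2 uses the recursive regularization of [15, 16].

**Algorithm 3.3** Fix an integer $J\ge0$.

Step 0. (Initialization) Put $y_{-1}=x_0$ and $c_0=\psi(x_0)$.

Step 1. (Decreasing regularization) For $j=0,\dots,J$, put $y_j=D(2^{-j},c_0,y_{j-1})$.

Step 2. (Increasing regularization) Put $z_0=y_J$ and $t_j=2^{j-J}$. For $j=0,\dots,J-1$, put

$$c_{j+1}=\tfrac14c_j+\tfrac34\psi(z_j),\qquad z_{j+1}=D(t_{j+1},c_{j+1},z_j).$$

Step 3. (Return to $C$) Output $\hat x=\psi^{-1}(P_C\psi(z_J))$.

**Theorem 3.4**

(i) *On global instances, Algorithm 3.3 uses at most $K2^J$ link calls, only one of them an inversion, and at most $K2^{KJ}$ evaluations of $B$. It satisfies $\rho(\hat x)\le33\cdot2^{-J}$, and $\rho(\hat x)\le18\cdot4^{-J}$ if the instance is also pure.*

(ii) *Let $\theta$ be as in Theorem 3.2. For all $m,n\ge1$ and every $(m,n)$-method, feasible or not, there are global instances, the second of them pure, for which respectively*

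$$\mathbb E\rho(\hat x)\ge10^{-5}\,\frac{\theta}{m}\qquad\text{and}\qquad\mathbb E\rho(\hat x)\ge10^{-5}\,\frac{\theta^2}{m^2}.$$

*In both instances $\psi-I$ is $4\theta$-Lipschitz. The mapping $B$ is affine and depends only on $m$ and $\theta$, so it may be disclosed to the method.*

**Remark 3.5** The two theorems give the table in Section 1, with constants depending on $\gamma$ and $\ell$. Since the instances in Theorem 3.2(ii) are global, the gap between the columns is caused entirely by where a method may make its calls. We do not claim that the dependence on $\theta$ is sharp.

**Remark 3.6** Exact feasibility is not needed in Theorem 3.2(ii). The proof allows link calls anywhere in $H$, and evaluations of $B$ within distance $\theta^2(m+2)^{-3/2}/16$ of $C$.

**Remark 3.7** The example for Theorem 3.2(ii) is a chain of circular cones. The operator $B$ reveals the next cone only when $\psi(x)$ lies in a thin region near the apex of the present one. The mapping $\psi$ moves the preimage of this region along the boundary of $C$ in a hidden direction. Evaluations of $B$ in $C$ are unlikely to find that direction. A link call can find it, but only after $B$ has revealed which cone to examine. Thus the two kinds of calls must alternate.

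We now prove the theorems.

*Proof of Theorem 3.2(i)* We use the argument of Sabach and Shtern [9]. Put $w_k=\psi(x_k)$ and $\sigma_k=\|w_{k+1}-w_k\|$. Nonexpansivity gives $\|z_k-w^*\|\le\alpha_k+(1-\alpha_k)\|w_k-w^*\|$. By induction, $w_k$ and $z_k$ lie within distance $1$ of $w^*$. Thus $\sigma_0\le1$, and

$$\|z_k-z_{k-1}\|\le(1-\alpha_k)\sigma_{k-1}+2(\alpha_{k-1}-\alpha_k).$$

Consequently

$$\sigma_k\le\frac{k+2}{k+4}\,\sigma_{k-1}+\frac4{(k+3)(k+4)},$$

and induction gives $\sigma_k\le4/(k+4)$. Hence

$$\epsilon_k:=\|w_k-WVw_k\|\le2\sigma_k+2\alpha_k\le16/(k+4).$$

For pure instances $\rho(x_k)=\epsilon_k$. In general,

$$\tfrac12\|w_k-Vw_k\|^2\le\|w_k-w^*\|^2-\|WVw_k-w^*\|^2\le2\epsilon_k,$$

so $\rho(x_k)\le\epsilon_k+2\|w_k-Vw_k\|\le\epsilon_k+4\sqrt{\epsilon_k}\le24/\sqrt{k+4}$. □

*Proof of Theorem 3.2(ii)* **The instances.** Let $H$ consist of the square-summable vectors

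$$x=\big(y,(u_i,s_i,h_i)_{i\ge1}\big),\qquad y,u_i,h_i\in\mathbb R,\quad s_i\in\mathbb R^i.$$

We call $(u_i,s_i,h_i)$ the $i$th block. Put

$$C=\{x:h_i\ge\theta\|s_i\|\text{ for all }i\},\qquad x_0=0,$$

$$N=m+1,\qquad\tau=\theta^2/2,\qquad r=\tau/\sqrt{N+1},\qquad\delta=r/(2N).$$

Let $F=0$. In the pure case let $A=0$, and in the other case let $Ax=(y-r/2,0,0,\dots)$. The argument below is run separately for the two cases.

The hidden data are indices $i_1<\dots<i_N$ and unit vectors $b_k\in\mathbb R^{i_k}$. For $k=1,\dots,N$, let $\psi$ act on block $i_k$ by

$$(u,s,h)\mapsto(u,s',h'),\qquad s'=s+\theta(u-\delta)_+b_k,\quad h'=h+\theta\|s'\|-\theta\|s\|,\tag{3.1}$$

and let it fix all other coordinates. Its inverse is obtained by replacing each $b_k$ by $-b_k$. It preserves $h-\theta\|s\|$ in each block, so $\psi(C)=C$. In each block,

$$\|\Delta(\psi-I)\|\le\theta|\Delta u|+\theta\big(2\|\Delta s\|+\theta|\Delta u|\big),$$

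so $\psi-I$ is $4\theta$-Lipschitz. Since $\psi-I$ depends on finitely many coordinates, $\psi$ is weakly continuous. Thus (A2) holds, and its inequalities hold on $H$.

Define $L:H\to\ell_2(\{0,1,\dots\})$ by $(Lx)_0=y$ and $(Lx)_i=\tau u_i-h_i$. Then $\|L\|^2\le2$. Put $i_{N+1}=0$ and

$$M=\tfrac14L^*(I-T_{N+1})L,\qquad B=M\circ\psi.$$

By (2.1), $T_{N+1}$ is nonexpansive. With $g=(I-T_{N+1})Lw$ we therefore have

$$\langle\Delta M,\Delta w\rangle\ge\tfrac18\|\Delta g\|^2\ge\|\Delta M\|^2,$$

which is (A1) on $H$.

Let $w^*$ have coordinates $y=r/2$ and $u_{i_k}=(r-(k-1)\delta)/\tau$ for $k\le N$, and all others zero. Then $Lw^*$ is fixed by $T_{N+1}$, so $Mw^*=0$. Also $w^*\in C$, $Aw^*=0$, $\|w^*\|\le1$ and $\psi(0)=0$. Thus (A5) holds.

**Missing a direction.** Say that $x$ *misses* $b_k$ if $|\langle s_{i_k},b_k\rangle|\le\frac12\|s_{i_k}\|$. We claim that

$$\operatorname{dist}(x,C)\le\delta/4\ \text{ and }\ x\text{ misses }b_k\quad\Longrightarrow\quad(L\psi(x))_{i_k}\le\delta.\tag{3.2}$$

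Use the notation of (3.1), and put $a=\theta(u-\delta)_+$. Then

$$\|s'\|^2\ge\|s\|^2-a\|s\|+a^2\ge a^2/4.$$

The distance condition gives $h-\theta\|s\|\ge-\delta/2$. Hence $h'\ge\tau(u-\delta)_+-\delta/2$, and $\tau u-h'\le\tau\delta+\delta/2\le\delta$. This proves (3.2).

**The residual.** Suppose that $x\in C$ misses $b_N$. Put $w=\psi(x)$, $z=Lw$ and $g=z-T_{N+1}z$. By (3.2), $z_{i_N}\le\delta$. It follows that $g_0=y$ and

$$\sum_{k=1}^Ng_{i_k}\le z_{i_N}-r+(N-1)\delta\le-r/2.$$

The set $C$ does not constrain $y$ or the $u_i$. The corresponding coordinates of $w-Vw$ are thus those of $Mw$, namely $g_0/4$ and $\tau g_i/4$. By the Cauchy–Schwarz inequality,

$$\rho(x)\ge\frac{\tau r}{8\sqrt N}\ge\frac{\theta^4}{32(m+2)}.\tag{3.3}$$

When $A\ne0$, the $y$-coordinate of $Ww$ is $r/2$, and we also obtain

$$\rho(x)\ge\frac{|y|}4+\Big|y-\frac r2\Big|\ge\frac r8=\frac{\theta^2}{16\sqrt{m+2}}.\tag{3.4}$$

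It remains to choose the hidden data so that the output is likely to miss $b_N$.

**A simulated run.** Let $\psi_k$ apply (3.1) only to blocks $i_1,\dots,i_k$, and put $B^{(k)}=\frac14L^*(I-T_k)L\psi_k$. Divide a run of the method into $N$ stages. For $k\le m$, stage $k$ ends with the $k$th link call, and stage $N$ ends with the output. In the *simulated run*, calls in stage $k$ are answered by $B^{(k)}$ and $\psi_k^{\pm1}$. Its first $k$ stages involve only the seed and $i_1,b_1,\dots,i_k,b_k$.

Call a block *small* if its norm is at most $\delta/2$. Suppose that deterministic indices and random vectors have been chosen for the stages before $k$. These stages make finitely many calls, and the blocks of each queried vector tend to zero. By dominated convergence, there is a deterministic $i_k\ge16N(n+1)$, larger than the earlier indices, such that with probability at least $1-1/(4N)$,

(a) block $i_k$ is small in every point queried before stage $k$.

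Choose $b_k$ uniformly on the unit sphere of $\mathbb R^{i_k}$, independently of the seed and the earlier vectors.

The mapping $L$ ignores the $s$-coordinates, and $\|s+ab_k\|^2=\|s\|^2+2a\langle s,b_k\rangle+a^2$. Hence $B^{(k)}x$ depends on $b_k$ only through the number $\langle s_{i_k},b_k\rangle$. Apply Lemma 2.2 to $n+1$ vectors, padded with zeros if necessary. It shows that with probability at least $1-1/(4N)$,

(b) every point at which $B$ is queried in stage $k$ misses $b_k$, and so does the output if $k=N$.

With probability at least $\frac12$, both statements hold for all $k$.

**Comparison with the true run.** On this event, consider a point $x$ queried in stage $k$. By (a), its blocks $i_{k+1},\dots,i_N$ are small. They are therefore fixed by $\psi^{\pm1}$, and $\psi^{\pm1}(x)=\psi_k^{\pm1}(x)$. Smallness also gives $(L\psi(x))_{i_j}\le\delta$ for $k<j\le N$. If the call is to $B$, then (b) and (3.2) give the same inequality for $j=k$, so $Bx=B^{(k)}x$ by (2.2).

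Thus every simulated answer is the true answer, and the two runs coincide by induction on the calls. The true output consequently misses $b_N$ with probability at least $\frac12$. By averaging, this remains so for some fixed $b_1,\dots,b_N$. Now (3.3) and (3.4) prove the theorem. Since $\delta/4\ge\theta^2(m+2)^{-3/2}/16$, Remark 3.6 follows as well. □

*Proof of Theorem 3.4(i)* The numbers of calls follow by summing the bounds of Lemma 2.5.

Consider Step 1, and let $\bar w=\psi(x(t,w_0))$. By (2.4), (A1) and monotonicity of $G$,

$$\|M\bar w-Mw^*\|^2\le t^2\langle w_0-\bar w,\bar w-w^*\rangle.$$

The inner product is nonnegative, so (A5) gives

$$\|w_0-\bar w\|^2+\|\bar w-w^*\|^2\le1.\tag{3.5}$$

Hence $d_t(x(t,w_0),x^*)\le2$. Suppose that $t=2^{-j}$ and $d_{2t}(y_{j-1},x^*)\le3$, as is true for $j=0$. By (2.3), $d_t(y_{j-1},x(t,w_0))\le8$. Lemma 2.5 then gives $d_t(y_j,x(t,w_0))\le1$, and so $d_t(y_j,x^*)\le3$. By induction these bounds hold for all $j\le J$.

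For Step 2, put

$$\bar x_j=x(t_j,c_j),\quad\bar w_j=\psi(\bar x_j),\quad\epsilon_j=d_{t_j}(z_j,\bar x_j),\quad\xi_j=t_j^2(c_j-\bar w_j).$$

Then $\epsilon_0\le1$ and $\xi_j\in(M+G)\bar w_j$. With $v=\bar w_{j+1}-\bar w_j$, we have $\xi_{j+1}-\xi_j=t_j^2\big(3(\psi(z_j)-\bar w_j)-4v\big)$. Therefore

$$\|M\bar w_{j+1}-M\bar w_j\|^2\le\langle\xi_{j+1}-\xi_j,v\rangle\le t_j^2\big(3\epsilon_j\|v\|-4\|v\|^2\big).$$

It follows that $\|v\|\le\frac34\epsilon_j$ and $\|M\bar w_{j+1}-M\bar w_j\|\le\frac34t_j\epsilon_j$. Thus $d_{t_{j+1}}(\bar x_j,\bar x_{j+1})\le2\epsilon_j$. By (2.3) and Lemma 2.5, $\epsilon_{j+1}\le3\epsilon_j/24$. Consequently

$$\epsilon_j\le8^{-j},\qquad\|\bar w_J-\bar w_j\|\le8^{-j}.$$

By (3.5), $\bar w_J$ is within distance $2$ of both $w_0$ and $w^*$. The recursion for $c_j$ gives

$$\xi_J=t_0^2(w_0-\bar w_J)+3\sum_{j<J}t_j^2\big(\psi(z_j)-\bar w_J\big),$$

and so $\|\xi_J\|\le4^{-J}(2+6\sum_{j\ge0}2^{-j})=14\cdot4^{-J}$.

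Put $a=\bar w_J-W\bar w_J$. Then $\xi_J-a\in(M+N_C)\bar w_J$, that is, $\bar w_J=P_C(\bar w_J-M\bar w_J+\xi_J-a)$. Hence $\|\bar w_J-V\bar w_J\|\le\|\xi_J\|+\|a\|$. Since $\|\psi(\hat x)-\bar w_J\|\le8^{-J}$, we obtain

$$\rho(\hat x)\le18\cdot4^{-J}+2\|a\|.$$

For pure instances $a=0$. In general, nonexpansivity of $W$ and monotonicity of $M+N_C$ give

$$\tfrac12\|a\|^2\le\langle a,\bar w_J-w^*\rangle\le\langle\xi_J,\bar w_J-w^*\rangle\le28\cdot4^{-J}.$$

Thus $2\|a\|\le15\cdot2^{-J}$. □

*Proof of Theorem 3.4(ii)* **The instances.** Here the whole chain is placed in $\psi$. Write $x=(y,h,p,u)\in H=\mathbb R\times\mathbb R\times\ell_2\times\ell_2$, and put

$$r=\frac1{3\sqrt m},\quad\delta=\frac r{12m},\quad\nu=\frac\theta{\sqrt{2m}},\quad\beta=\frac\theta{72m},\quad\lambda=36\beta^2=\frac{\beta\theta}{2m},\quad a=\sqrt{\beta\theta}.$$

Let $C$ be the closed convex cone $\{x:h\ge\nu\sum_i|p_i|\}$. Let $x_0=0$, $F=0$ and

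$$Bx=\lambda x+\big(y/4,\ 1,\ \beta u,\ \beta(\theta u-p)\big).$$

The hidden data are indices $i_1<\dots<i_{2m}$. Put $T=T_{2m}$, $\omega(u)=(u_{i_{2m}}-\delta)_+$, $p'=p-\theta Tu$, and

$$\psi(x)=\Big(y+a\omega(u),\ h+\nu\sum_i\big(|p_i'|-|p_i|\big),\ p',\ u\Big).$$

Only the $2m$ hidden indices contribute to the sum. The inverse of $\psi$ is obtained by changing the signs of $T$ and $\omega$, and $\psi(C)=C$. The first three components of $\psi-I$ have Lipschitz constants at most $\theta$, $3\theta$ and $\theta$, so $\psi-I$ is $4\theta$-Lipschitz. It depends on finitely many coordinates. Thus (A2) holds, and its inequalities hold on $H$.

By (2.1),

$$\|\Delta u\|^2-\langle\Delta u,\Delta T\rangle\ge\tfrac12\big(\|\Delta u\|^2-\|\Delta T\|^2\big)\ge\tfrac12|\Delta\omega|^2.$$

In $\langle\Delta B,\Delta\psi\rangle$ the terms $\pm\beta\langle\Delta p,\Delta u\rangle$ cancel, and so

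$$\begin{aligned}\langle\Delta B,\Delta\psi\rangle&=\lambda\langle\Delta x,\Delta\psi\rangle+\tfrac14\Delta y(\Delta y+a\Delta\omega)+a^2\big(\|\Delta u\|^2-\langle\Delta u,\Delta T\rangle\big)\\&\ge\tfrac\lambda2\|\Delta x\|^2+\tfrac18|\Delta y|^2.\end{aligned}\tag{3.6}$$

Since $\|\Delta B\|\le\frac14|\Delta y|+3\beta\|\Delta x\|$, the last expression is at least $\|\Delta B\|^2$. This is (A1) on $H$.

**The solution.** Let $q=2m/(2m+1)$, $\sigma_1=qr$ and $\sigma_{k+1}=q(\sigma_k-\delta)_+$. As $q^{2m}>\frac13$, for $k\le2m$ we have

$$\sigma_k\le r,\qquad\sigma_k-\delta\ge q^kr-k\delta\ge r/6.\tag{3.7}$$

The vector $u^*=\sum_{k\le2m}\sigma_ke_{i_k}$ satisfies $u^*=qTu^*$. Put

$$p^*=\theta Tu^*,\qquad x^*=(0,\nu\|p^*\|_1,p^*,u^*),\qquad\bar y=a(\sigma_{2m}-\delta).$$

Then $w^*=\psi(x^*)=(\bar y,0,0,u^*)$. The $y$- and $u$-components of $Bx^*$ vanish. Its $h$-component is at least $1$, and every coordinate of its $p$-component has modulus at most $2\beta\le\nu$. Hence $x^*$ solves (1.2).

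Let $A=0$ in the pure case, and $Ax=(y-\bar y,0,0,0)$ in the other. The number $\bar y$ does not depend on the hidden indices. We have $Aw^*=0$ and $\|\psi(0)-w^*\|\le r(1+\sqrt{2m+1})\le1$, so (A5) holds.

**The residual.** Suppose that $x\in C$ has $u_{i_k}\le\delta$ for all $k>m$. Put $w=\psi(x)$ and $e=w-Vw$. By (3.7), $\|w-w^*\|\ge\sqrt m\,r/6=1/18$.

Adding the projection inequality $\langle Mw-e,w^*-Vw\rangle\ge0$ to $\langle Mw^*,Vw-w^*\rangle\ge0$ gives the usual error bound

$$\langle Mw-Mw^*,w-w^*\rangle\le\langle e,Mw-Mw^*+w-w^*\rangle\le2\|e\|\|w-w^*\|.$$

By (3.6) and $\|\Delta\psi\|\le\frac32\|\Delta x\|$, the left side is at least $\frac{2\lambda}9\|w-w^*\|^2$. Thus

$$\rho(x)\ge\frac\lambda{162}=\frac{\theta^2}{23328\,m^2}.\tag{3.8}$$

Moreover $\omega(u)=0$, so $x$ and $w$ have the same first coordinate. When $A\ne0$, this gives

$$\rho(x)\ge\frac{|y|}4+|y-\bar y|\ge\frac{\bar y}4\ge\frac{ar}{24}\ge\frac\theta{612\,m}.\tag{3.9}$$

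**Choice of the indices.** Simulate the method as follows. Answer calls to $B$ correctly, and answer the $j$th link call with $T$ replaced by $T_j$ and $\omega$ replaced by $0$. Let $x^1,\dots,x^m$ be the points of the link calls, and let $x^{m+1}$ be the output. The point $x^j$ depends only on the seed and $i_1,\dots,i_{j-1}$.

Choose $i_1<\dots<i_{2m}$ successively. By dominated convergence, $i_k$ can be taken so large that, with probability at least $1-1/(4m)$, all points $x^j$ with $j\le\min\{k,m+1\}$ have $u_{i_k}\le\delta$.

With probability at least $\frac12$, this holds for every $k$. In that event, $Tu=T_ju$ and $\omega(u)=0$ at the $j$th link call, by (2.2). The simulated and true runs then coincide, and the output has $u_{i_k}\le\delta$ for all $k>m$. Now (3.8) and (3.9) give the two bounds. □
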